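# The Mean Quantile Density and the Law of a Random Distribution from One Biased Observation per Population: Minimax Rates under Varying Known Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ populations on $[0,1]$, drawn independently from an unknown law. With a bounded number of unbiased observations per population, neither this law nor the mean quantile density is identifiable. We show that one biased observation per population suffices when the weights are known and drawn from a suitable fixed distribution. The weights can be arbitrarily close to constant. Over Besov balls $B^s_{\nu,\tau}$ with $s>1/\nu$, the mean quantile density is estimated adaptively in $L^p$ at the rate $(\log m)^{-s+(1/\nu-1/p)_+}$. Without smoothness, the whole law is estimated at the rate $\log\log m/\log m$ in the nested Wasserstein distance. With at most $\log m$ observations per population, no choice of weights improves the first rate, and no choice of weights with bounded ratio improves the second. The second result rests on a sharp identification theorem: the distribution of $k$ unbiased observations determines the law of a random distribution on $[0,1]$ up to a worst-case error of exact order $\log k/k$.

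**Keywords:** Biased data, Identifiability, Minimax rates, Quantile density estimation, Random distributions.

**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20, 41A25.

## 1. Introduction

Let $P$ be a distribution on $[0,1]$ with distribution function $F$ and quantile function $Q(u)=\inf\{x:F(x)>u\}$. When $Q$ is absolutely continuous, $q=Q'$ is the quantile density of Parzen (1979). A biased observation with a known positive weight $w$ has the law

$$P^w(dy)=\mu^{-1}w(y)P(dy),\qquad \mu=\int w\,dP. \tag{1.1}$$

Shirazi (2022), following Chesneau et al. (2016), estimated $q$ by wavelets from a large sample of such observations. Three remarks in that paper lead to our problem: quantile densities can be added, their coefficients are integrals of the form $\int\psi(F(x))dx$, and the plug-in estimators of these integrals are biased.

Life tests and medical studies often involve many batches or centres, each with its own distribution and only a few observations. Suppose that these distributions $P_1,\dots,P_m$ are independent with unknown law $\Pi$. The natural summaries are

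$$\bar Q=E\,Q,\qquad \bar q=E\,q,$$

the quantile function and quantile density of the Wasserstein barycenter (Petersen and Müller, 2016). Averaging over populations reduces the variance of a plug-in estimator but leaves its bias unchanged.

This setting has been studied with $n$ unbiased observations per population. Bigot et al. (2018) bounded the risk of empirical barycenters, and Peng et al. (2026) considered sparse samples. The preprint arXiv:2612.35086 gives minimax rates for the barycenter, including a regime in which more populations no longer reduce the risk. Tian et al. (2017) and Vinayak et al. (2019) showed that the law of a random Bernoulli distribution is determined only to order $1/n$. See Lee and Kennedy (2026) for smooth mixing laws and Li et al. (2015) for larger finite sample spaces. The obstruction is a lack of identifiability, so no estimator can remove it.

We show that biased sampling removes it, and we find the exact gain. With $s'=s-(1/\nu-1/p)_+$, the orders are as follows.

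| Target and loss | Lower bound with $n\ge2$ unbiased observations, for every $m$ | Rate with one biased observation |
|---|---|---|
| $\bar q$ in $L^p$, Besov ball with $s>1/\nu$ | $n^{-s'}$ | $(\log m)^{-s'}$ |
| $\bar Q$ in $L^p$, $p<\infty$, any $\Pi$ | $n^{-1/p}$ | $(\log m)^{-1/p}$ |
| $\Pi$ in nested Wasserstein distance, any $\Pi$ | $\log n/n$ | $\log\log m/\log m$ |

One fixed random choice of known weights attains all three rates. For $n\le\log m$, the first two are optimal over all choices of weights, including sequential ones, and the third is optimal over all choices with bounded ratio. The third is also within a factor $\log\log m$ of the best rate possible when $P_1,\dots,P_m$ are observed exactly. For a single population, by contrast, a regular weight changes the constant in density estimation but not the rate (Efromovich, 2004).

Our starting point is the identity $E[1/w(Y)]=1/\mu$ of Cox (1969). Averaged over $P$, it becomes a transform of $\Pi$ of Stieltjes–Fantappiè type (Henkin and Shananin, 1990). On a finite sample space, recovering moments from it parallels the identification of mixed logit models by Fox et al. (2012). To our knowledge, the optimal rates in the last column and the sharp order $\log k/k$ are new.

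Section 2 defines the design and the estimators, and Section 3 states the theorems. Section 4 gives an example and the auxiliary results. Section 5 contains the proofs.

## 2. Notations and estimators

Let $\mathcal P$ be the set of distributions on $[0,1]$, with the metric $d(P,P')=\|F-F'\|_1=\|Q-Q'\|_1$. It is compact and has diameter one. The nested Wasserstein distance between laws on $\mathcal P$ is

$$\mathbb W(\Pi,\Pi')=\sup\Big\{\int\Phi\,d(\Pi-\Pi'):\ \Phi:\mathcal P\to[0,1]\text{ is 1-Lipschitz}\Big\}.$$

The law of $k$ unbiased observations from one random population is $\Pi^{(k)}=\int P^{\otimes k}d\Pi(P)$. The ambiguity that it leaves is

$$\Delta_k=\sup\{\mathbb W(\Pi,\Pi'):\Pi^{(k)}=\Pi'^{(k)}\}.$$

For a signed measure $\eta$, $\|\eta\|$ is the total mass of $|\eta|$. We write $L_r(x)=\sum_j\ell_{rj}x^j$ for the Legendre polynomial of degree $r$ on $[0,1]$, with $L_r(1)=1$. Then $|L_r|\le1$ on $[0,1]$ and $|\ell_{rj}|=\binom rj\binom{r+j}j\le8^r$.

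**Designs.** An *$n$-design* collects observations one at a time. Before each draw, it uses the past and an independent random seed to choose an index $i$ and a bounded measurable weight $w:[0,1]\to(0,\infty)$. It then receives a fresh draw from $P_i^w$. No index is chosen more than $n$ times. *Direct sampling* is the case $w\equiv1$.

**The design $\mathcal D_b$.** Fix $0<b\le1/100$. Independently for each population, draw $Z$ uniformly on $[0,b]$ and, independently of $Z$, an integer $J\ge0$ with $\Pr(J=j)=2^{-j-1}$.

- If $J=0$, let $\phi=1_{[0,X]}$, with $X$ uniform on $[0,1]$.
- If $J\ge1$, let $\phi$ take independent uniform values $U_1,\dots,U_{2^J}\in[0,1]$ on the dyadic intervals of length $2^{-J}$.

Take one observation $Y$ with the weight $w=1-Z\phi$. This rule does not depend on $m$, and $1-b\le w\le1$.

Put $K=\lceil(\log m)/16\rceil$ and $k=\lfloor\kappa\log m\rfloor$, where $\kappa\le1/64$ is a sufficiently small constant depending only on $b$. We take $m$ large enough that $k\ge2$. For $j\le K$, let

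$$h_j(z)=b^{-j}\sum_{r\le K}(2r+1)\ell_{rj}L_r(z/b).$$

**Linear estimators of $\bar q$ and $\bar Q$.** We estimate $c_j=E\int_0^1F(x)^jdx$ by

$$\hat c_j=\frac2m\sum_{i=1}^m1\{J_i=0\}\frac{h_j(Z_i)}{w_i(Y_i)}.$$

For a polynomial $R(v)=\sum_{j\le K}r_jv^j$, set $\hat\Lambda(R)=\sum r_j\hat c_j$. Define

$$V_k(u,v)=\sum_{j<2k}\min(1,2-j/k)(2j+1)L_j(u)L_j(v),$$

$$T(v)=(1-v)\frac{V_{2k}(0,v)-V_k(0,v)}{V_{2k}(0,0)-V_k(0,0)},$$

$$R_u(v)=V_k(u,v)-V_k(u,0)T(v)-V_k(u,1)T(1-v).$$

The terms containing $T$ allow the endpoints of the supports to be unknown. The estimators are

$$\hat q(u)=\hat\Lambda(R_u),\qquad \hat Q(u)=\hat\Lambda\Big(v\mapsto\int_v^1V_k(u,t)\,dt\Big). \tag{2.1}$$

**Minimum distance estimator of $\Pi$.** Choose $D=2^{J_0}\in[k,2k)$, and let $B_1,\dots,B_D$ be the dyadic intervals of length $1/D$. They are closed on the left, and the last one also contains $1$. For $\alpha\in\mathbb N_0^D$ with $|\alpha|=k$, put

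$$\pi_\alpha(\Pi)=\binom k\alpha\int\prod_yP(B_y)^{\alpha_y}d\Pi(P),\qquad A_\alpha(U)=\prod_y\frac{(2\alpha_y+1)!}{(\alpha_y!)^2}L_{\alpha_y}(U_y).$$

Thus $\pi_\alpha$ is the probability that $k$ unbiased observations from one population have cell counts $\alpha$. We estimate it by

$$\hat\pi_\alpha=\frac{2D}m\sum_{i=1}^m1\{J_i=J_0\}A_\alpha(U^{(i)})\frac{h_k(Z_i)}{w_i(Y_i)},$$

where $U^{(i)}$ is the vector of heights for population $i$. Among the laws of random distributions on $\{0,1/D,\dots,1-1/D\}$, let $\hat\Pi$ minimize $\sum_\alpha|\pi_\alpha(\hat\Pi)-\hat\pi_\alpha|$ to within $1/m$. Choosing from a countable dense set makes $\hat\Pi$ measurable.

## 3. Asymptotic results

### 3.1 Assumptions

Each assumption is used only where it is named.

- **A.1:** For a fixed $\rho>1$, every weight of the design satisfies $\sup w\le\rho\inf w$.
- **A.2:** For $\Pi$-almost every $P$, $Q$ is absolutely continuous on $(0,1)$ and $\|q\|_{B^s_{\nu,\tau}}\le M$. Here $1\le\nu,\tau\le\infty$, $s>1/\nu$, and $M$ exceeds the Besov norm of the constant function $1$.

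The design $\mathcal D_b$ satisfies A.1 when $b\le1-1/\rho$. The letters $c,C$ denote positive constants that do not depend on $m,n,k$, on $\Pi$, or on the competing design.

### 3.2 Main results

**Theorem 3.1.** *Let $1\le p\le\infty$ and $s'=s-(1/\nu-1/p)_+$. In statements about $\bar Q$, assume $p<\infty$.*

*(i) Under $\mathcal D_b$, for all large $m$, the estimators (2.1) satisfy*

$$\sup_{\Pi\text{ satisfying A.2}}E\|\hat q-\bar q\|_p\le C(\log m)^{-s'},\qquad \sup_\Pi E\|\hat Q-\bar Q\|_p\le C(\log m)^{-1/p}.$$

*(ii) If $1\le n\le\log m$, then for every $n$-design and all estimators, these two maximal risks are at least $c(\log m)^{-s'}$ and $c(\log m)^{-1/p}$. Assumption A.1 is not required.*

*(iii) Under direct sampling they are at least $cn^{-s'}$ and $cn^{-1/p}$, for all $m$ and $n$.*

The estimators do not involve $s,\nu,\tau,M$ or $p$, so they are adaptive. Part (iii) is a bound of the known type described in Section 1, and is included for comparison.

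**Theorem 3.2.** *Fix $\rho>1$. For all large $m$ and all $1\le n\le\log m$,*

$$c\,\frac{\log\log m}{\log m}\le\inf_{\substack{n\text{-designs}\\ \text{satisfying A.1}}}\ \inf_{\tilde\Pi}\ \sup_\Pi E\,\mathbb W(\tilde\Pi,\Pi)\le C\,\frac{\log\log m}{\log m}.$$

*The upper bound is attained by $\hat\Pi$ under $\mathcal D_b$, with $b=\min(1/100,1-1/\rho)$.*

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for every $k\ge2$,*

$$c\,\frac{\log k}k\le\Delta_k\le C\,\frac{\log k}k.$$

*In particular, under direct sampling with $n\ge2$, the minimax risk for $\Pi$ is at least $c\log n/n$ for every $m$.*

Replacing each population by its empirical distribution gives only $\Delta_k\le k^{-1/2}$, and Bernoulli populations give only $\Delta_k\ge c/k$.

The next result shows that identification comes from variation in the weights and does not require the special form of $\mathcal D_b$.

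**Theorem 3.4.** *(i) Fix $n$ and a finite list of weights. There are two laws satisfying A.2, with different $\bar q$, that give the same distribution of the data for every $m$ and every $n$-design using only that list.*

*(ii) Let $w$ be a random positive continuous weight, independent of $P$, whose support in $C[0,1]$ has nonempty interior. The joint law of $w$ and one observation $Y\sim P^w$ determines $\Pi$.*

**Remark.** Even if $P_1,\dots,P_m$ are observed exactly, the minimax risk for $\Pi$ is at least $c/\log m$. Indeed, for a suitable $N\asymp\log m$, the Varshamov–Gilbert bound gives $2m$ measures of the form $N^{-1}\sum_{l<N}\delta_{(l+\epsilon_l/2)/N}$, $\epsilon_l\in\{0,1\}$, at mutual distance at least $1/(16N)$. Estimating a distribution on $2m$ points from $m$ observations has total variation risk bounded below. See Catalano and Lavenant (2024) on slow convergence in $\mathbb W$.

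We do not know whether weights violating A.1 can reduce the factor $\log\log m$ in Theorem 3.2.

## 4. An example and auxiliary results

**Example.** Under $\Pi_0$, let every population be $(\delta_0+\delta_1)/2$. Under $\Pi_1$, let it be $\delta_0$ or $\delta_1$ with equal probabilities. The barycenters are $(\delta_0+\delta_1)/2$ and $\delta_{1/2}$, but one unbiased observation has the same law in both cases. With $w(0)=2$ and $w(1)=1$, the probability of observing $0$ is $2/3$ under $\Pi_0$ and $1/2$ under $\Pi_1$.

### 4.1 Auxiliary results

The first two propositions explain why one biased observation is worth about $\log m$ unbiased ones.

**Proposition 4.1.** *Under $\mathcal D_b$, for every $\Pi$, $j\le K$ and $|\alpha|=k$,*

$$E|\hat c_j-c_j|\le Cb^{-j}m^{-1/16},\qquad E|\hat\pi_\alpha-\pi_\alpha(\Pi)|\le Ck(6/b)^km^{-1/16}.$$

**Proposition 4.2.** *The data of an $n$-design satisfying A.1 can be simulated from $\lceil16\rho(n+\log m)\rceil$ unbiased observations per population, without knowledge of $\Pi$, outside an event of probability at most $1/m$.*

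For $n\ge\log m$, such designs can therefore gain at most a constant factor in $n$. This is why the theorems concentrate on $n\le\log m$. In the following lemmas, $k$ is any positive integer.

**Lemma 4.3.** *For all $\Pi,\Pi'$,*

$$\mathbb W(\Pi,\Pi')\le\Delta_k+(2e)^k\|\Pi^{(k)}-\Pi'^{(k)}\|.$$

**Lemma 4.4.** *Let $\mathsf P_\theta=(1+\theta\chi)\mathsf P_0$, where $|\chi|\le1$ and $\int\chi\,d\mathsf P_0=0$. Let $\Pi_0,\Pi_1$ be the laws of $\mathsf P_\theta$ under two distributions of $\theta$ on $[-1/6,1/6]$ with the same first $k$ moments. For every $n$-design, the corresponding laws of the data satisfy $\|\mathbb P_0-\mathbb P_1\|\le m3^{n-k}$.*

**Lemma 4.5.** *Let $N\ge2$ be an integer and $1\le\lambda\le N$. Let $g$ be a random vector whose coordinates are standard normal, not necessarily independent. There is a complex polynomial $\Theta_g$ of degree at most $N$, whose coefficients are bounded measurable functions of $g$, such that for every probability vector $\mathbf p$,*

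$$|\Theta_g(\mathbf p)|\le1,\qquad \Big(E\big|\Theta_g(\mathbf p)-e^{\mathrm i\lambda\langle g,\mathbf p\rangle}\big|^2\Big)^{1/2}\le\eta(\lambda):=C\frac{\lambda(\lambda+\log^3N)}{N^2}.$$

*The constant does not depend on the dimension of $g$.*

**Lemma 4.6.** *For every $N\ge1$, there are two distributions on $\{0,1\}^N$ whose marginals agree on every set of at most $N/10$ coordinates, and whose supports are at Hamming distance greater than $N/10$.*

Several tools below are borrowed. Lemma 4.3 uses the signed form of de Finetti's theorem (Kerns and Székely, 2006), and Lemma 4.6 is a standard fact about linear codes. The use of moment matching follows Lepski et al. (1999). The upper bound in Theorem 3.3 combines the binary tree noise of Dwork et al. (2010) with two devices from quantum mean estimation: splitting a variable by size (Montanaro, 2015), and taking the Fourier transform of an approximate phase (Cornelissen et al., 2022).

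## 5. Proofs

We use three published results.

- **(G)** The Fejér means of Legendre series are uniformly bounded on $C[0,1]$ (Gronwall, 1913). Since $V_k$ is twice one Fejér kernel minus another, $\sup_{k,u}\int|V_k(u,v)|dv\le C$.
- **(J)** The error of best approximation of $f$ in $L^p[0,1]$ by polynomials of degree less than $k$ is at most $C_r\omega_r(f,1/k)_p$ for $k>r$, where $\omega_r$ is the modulus of smoothness (DeVore and Lorentz, 1993).
- **(B)** The dyadic square function $S$ of $G\in L^1[0,1]$ satisfies $t\,\mathrm{Leb}\{S\ge t\}\le C\|G\|_1$ (Burkholder, 1966).

We also use Le Cam's bound: if $\|\mathbb P_0-\mathbb P_1\|\le1$, the larger of the two risks is at least a quarter of the distance between the two targets.

### 5.1 The auxiliary results

**Proof of Proposition 4.1.** For a polynomial $R$ of degree at most $K$, the Legendre expansion shows that $E[h_j(Z)R(Z)]$ is the coefficient of $z^j$ in $R$. On $[0,b]$,

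$$|h_j|\le(K+1)^28^Kb^{-j}\le32^Kb^{-j}\le32m^{1/4}b^{-j}. \tag{5.1}$$

Put $t=\int\phi\,dP\in[0,1]$. By (1.1), the mean of $1/w(Y)$ given $P$ and the design variables is $1/(1-Zt)$. Expanding this to order $K$ and using $32b\le e^{-1}$ gives

$$\Big|E\Big[\frac{h_j(Z)}{w(Y)}\,\Big|\,P,J,\phi\Big]-t^j\Big|\le32^Kb^{-j}\frac{b^{K+1}}{1-b}\le b^{-j}m^{-1/16}. \tag{5.2}$$

Given $J=0$, we have $t=F(X)$, so $t^j$ has mean $c_j$.

Given $J=J_0$, we have $t=\sum_yU_yP(B_y)$. For a uniform variable $U$, $E[U^aL_r(U)]$ is zero if $a<r$ and equals $(r!)^2/(2r+1)!$ if $a=r$. If $|\beta|=|\alpha|$ and $\beta\ne\alpha$, then $\beta_y<\alpha_y$ for some $y$. Hence $A_\alpha(U)t^k$ has mean $\pi_\alpha(\Pi)$. Also $|A_\alpha|\le6^k$, because $(2r+1)!/(r!)^2\le6^r$.

Thus (5.2) bounds both biases. By (5.1), the standard deviations are at most $Cb^{-j}m^{-1/4}$ and $Ck(6/b)^km^{-1/4}$. ∎

**Proof of Proposition 4.2.** Attach an independent uniform variable $\xi$ to each unbiased observation $X$. To draw from $P_i^w$, read the unused observations of population $i$ until $\xi\le w(X)/\sup w$. An observation with $\xi\le1/\rho$ is accepted whatever the weight. The number of these in one population is binomial with mean at least $16(n+\log m)$. By Chernoff's bound, it is less than $n$ with probability at most $m^{-2}$. Sum over the populations. ∎

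**Proof of Lemma 4.3.** Let $\eta=\Pi^{(k)}-\Pi'^{(k)}$. For $x\in[0,1]^k$ and nonempty $S\subset\{1,\dots,k\}$, let $P_{x,S}$ be the empirical distribution of $(x_i)_{i\in S}$. By inclusion and exclusion, the symmetrization of $\delta_{x_1}\otimes\dots\otimes\delta_{x_k}$ equals

$$\frac1{k!}\sum_S(-1)^{k-|S|}|S|^kP_{x,S}^{\otimes k}.$$

Integrating against the symmetric measure $\eta$ gives a signed measure $\Gamma$ on $\mathcal P$ with $\Gamma^{(k)}=\eta$ and $\|\Gamma\|\le(2e)^k\|\eta\|$. Its total mass is zero, so its positive and negative parts both have mass $\gamma=\|\Gamma\|/2$.

The laws $(\Pi+\Gamma_-)/(1+\gamma)$ and $(\Pi'+\Gamma_+)/(1+\gamma)$ give the same distribution to $k$ observations. Therefore

$$\mathbb W(\Pi,\Pi')\le(1+\gamma)\Delta_k+\gamma\le\Delta_k+2\gamma.\qquad∎$$

**Proof of Lemma 4.4.** Let $\mathbb P_*$ be the law of the data when every population is $\mathsf P_0$. The likelihood ratio for parameters $\theta_1,\dots,\theta_m$ is $\prod_i\mathcal L_i(\theta_i)$, where

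$$\mathcal L_i(\theta)=\prod_{\text{draws }(w,Y)\text{ from }i}\frac{1+\theta\chi(Y)}{1+\theta\int\chi\,d\mathsf P_0^w}. \tag{5.3}$$

This function is analytic and bounded by $3^n$ on the complex disc $|\theta|\le1/2$. By Cauchy's estimate, its Taylor polynomial of degree $k$ has error at most $3^n\sum_{j>k}3^{-j}=3^{n-k}/2$ on $[-1/6,1/6]$. Its means under the two distributions of $\theta$ therefore differ by at most $3^{n-k}$, for every value of the data.

Change the distribution of one $\theta_i$ at a time. The product of the other averaged factors is a probability density with respect to $\mathbb P_*$, so each change costs at most $3^{n-k}$. ∎

**Proof of Lemma 4.5.** We first claim that for every integer $r\ge0$ there is a polynomial $E_r$ of degree at most $r$ such that, on $[0,1]$,

$$|E_r(u)|\le1,\qquad |E_r(u)-e^{\mathrm i\lambda u}|\le C\frac{\lambda+\lambda^2u}{(r+1)^2}. \tag{5.4}$$

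Let $\mathcal K$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(at/2)/\sin(t/2))^6$, with $a=\lfloor r/3\rfloor+1$. This Jackson kernel is an even trigonometric polynomial of degree at most $r$, and $\int t^j\mathcal K\le C(r+1)^{-j}$ for $j=2,4$.

Put $u=\sin^2(t/2)$ and $h(t)=e^{\mathrm i\lambda u}$. Then $h*\mathcal K$ is a polynomial $E_r(u)$ of degree at most $r$ and modulus at most one. For $|t'-t|\le|z|$,

$$|h''(t')|\le\lambda+\lambda^2\sin^2(t'/2)\le\lambda+2\lambda^2u+\lambda^2z^2.$$

Taylor's formula and the evenness of $\mathcal K$ give (5.4) with an extra term $C\lambda^2/(r+1)^4$. This term is absorbed if $\lambda\le(r+1)^2$. Otherwise (5.4) holds because the error is at most $2$.

Next, for $l\ge0$, define the linear functions of $\mathbf p$

$$u_l^\pm=\sum_yp_y\min\{(\pm g_y-l)_+,1\}\in[0,1].$$

Then $\langle g,\mathbf p\rangle=\sum_l(u_l^+-u_l^-)$ and $E(u_l^\pm)^2\le Eu_l^\pm\le e^{-l^2/2}$. Let $l_0=\lceil\sqrt{8\log N}\rceil$ and $r_l=\lfloor N/(4(l+1)^2)\rfloor$, and set

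$$\Theta_g(\mathbf p)=\prod_{l<l_0}E_{r_l}(u_l^+)\,\overline{E_{r_l}(u_l^-)}.$$

Its degree is at most $2\sum r_l\le N$. Since all factors have modulus at most one, its error is at most

$$\frac C{N^2}\sum_{l<l_0,\,\pm}(l+1)^4(\lambda+\lambda^2u_l^\pm)+\lambda\sum_{l\ge l_0,\,\pm}u_l^\pm.$$

By Minkowski's inequality, the $L^2$ norm of this is at most $C(\lambda l_0^5+\lambda^2)N^{-2}+C\lambda e^{-l_0^2/4}$, which gives the result. ∎

**Proof of Lemma 4.6.** A Hamming ball of radius $N/10$ has $v\le2^{0.47N}$ points. Take a maximal linear code all of whose nonzero words have weight greater than $N/10$. By maximality, the balls around its words cover the cube, so it has at least $2^N/v$ words. Its dual $\mathcal C$ therefore has at most $v$ words.

Since $v^2<2^N$, some $x$ is at distance greater than $N/10$ from $\mathcal C$. The uniform distributions on $\mathcal C$ and on $\mathcal C+x$ have uniform marginals on every set of at most $N/10$ coordinates, because no nonzero word of $\mathcal C^\perp$ is supported on such a set. ∎

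### 5.2 Proof of Theorem 3.1

**The upper bounds.** Let $\Lambda$ be the law of $F(X)$, where $P\sim\Pi$ and $X$ is an independent uniform variable. Its moments are the $c_j$, and $\Lambda([0,u])=\bar Q(u)$ for $0\le u<1$.

The polynomials in (2.1) have degree at most $4k\le K$. Their coefficients are bounded by $C^k$, uniformly in $u$. By Proposition 4.1, replacing $\hat\Lambda$ by integration against $\Lambda$ changes either estimator by at most $C_b^km^{-1/16}\le m^{-1/32}$ in expected supremum norm, provided $\kappa$ is small. It remains to bound the approximation errors.

After this replacement, $\hat Q(u)$ becomes $\int V_k(u,t)\bar Q(t)dt$. By (G) and symmetry, this integral operator is bounded on every $L^p$, uniformly in $k$. It reproduces polynomials of degree at most $k$. Monotonicity gives $\omega_1(\bar Q,h)_p\le h^{1/p}$, so by (J) the error is at most $Ck^{-1/p}$.

Under A.2, $\Lambda$ is $\bar q(v)dv$ plus possible atoms at $0$ and $1$. Since $R_u(0)=R_u(1)=0$, the estimator $\hat q(u)$ becomes

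$$\mathcal R\bar q(u)=\int R_u(v)\bar q(v)dv.$$

The function $V_{2k}(0,v)-V_k(0,v)$ has the form $\sum_{j>k}\gamma_j(2j+1)L_j(0)L_j(v)$, with $\gamma_j\ge0$, and $\gamma_j\ge1/2$ for $2k\le j\le3k$. Its modulus is largest at $v=0$, where it is at least $2k^2$. Hence $\|T\|_\infty\le1$ and, by (G), $\|T\|_1\le Ck^{-2}$. Also, $T$ is orthogonal to polynomials of degree less than $k$, so $\mathcal R$ reproduces them.

Let $1/p+1/p'=1$. Since $|V_k|\le4k^2$,

$$\|V_k(\cdot,0)\|_p\,\|T\|_{p'}\le Ck^{2/p'}k^{-2/p'}=C,$$

and the same holds at the endpoint $1$. Thus $\mathcal R$ is uniformly bounded on $L^p$. By convexity, $\bar q$ lies in the Besov ball. The embedding $B^s_{\nu,\tau}\subset B^{s'}_{p,\infty}$ and (J) give $\|\mathcal R\bar q-\bar q\|_p\le Ck^{-s'}$. This proves (i).

**Two distributions with equal moments.** Now let $k\ge1$ be arbitrary, and put $W(v)=4v(1-v)V_{k+2}(1/2,v)$. Then $W(0)=W(1)=0$ and $\|W\|_1\le C$. Moreover, $\int RW=R(1/2)$ whenever $\deg R\le k$. Bernstein's inequality in $L^1$ for the trigonometric polynomial $W(\sin^2(t/2))$ gives

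$$\|W\|_\infty\le\|W'\|_1\le(2k+5)\int_0^1\frac{|W(v)|}{\sqrt{v(1-v)}}dv\le Ck.$$

Write $\delta_{1/2}-W(v)dv=A(\lambda_0-\lambda_1)$, where $\lambda_0,\lambda_1$ are probability measures and $0<A\le C$. They have the same first $k$ moments. Put $\theta=\theta_0(2v-1)$ for a small constant $\theta_0\le1/6$. For each of the two families below, let $\Pi_i$ be the law of $\mathsf P_\theta$ when $v\sim\lambda_i$.

**Separation of $\bar Q$.** Take $\mathsf P_\theta=\frac{1+\theta}2\delta_0+\frac{1-\theta}2\delta_1$. Up to a fixed affine change of variable, $A(\bar Q_0-\bar Q_1)$ is the distribution function of $\delta_{1/2}-W(v)dv$. It has a jump of size one, and elsewhere its slope is bounded by $Ck$. Hence

$$\|\bar Q_0-\bar Q_1\|_p\ge ck^{-1/p}. \tag{5.5}$$

**Separation of $\bar q$.** Fix a nonzero smooth function $\Psi$ supported in $(0,1)$. Let $N=5A_1k$, with $A_1$ a large fixed integer. Put $r=1$ if $\nu<p$ and $r=N/5$ otherwise, and define

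$$G(u)=\epsilon N^{-s-1}(N/r)^{1/\nu}\sum_{l=0}^{r-1}\Psi\big(N(u-0.4)-l\big).$$

This function is supported in $[0.4,0.6]$, and $\|G^{(j+1)}\|_\nu\le C_j\epsilon N^{j-s}$. Interpolation between $L^\nu$ and a Sobolev space of order greater than $s$ gives $\|G'\|_{B^s_{\nu,\tau}}\le C\epsilon$. Using $s>1/\nu$, we also have

$$\|G'\|_\infty\le C\epsilon,\qquad \|G'\|_p\ge c\epsilon N^{-s'},\qquad \|G\|_p\le C\|G'\|_p/N.$$

For small $\epsilon$, let $\mathsf P_0$ have quantile function $u+G(u)$. Take a smooth $\chi$ supported in $(0,\frac14)\cup(\frac34,1)$, with $|\chi|\le1$ and with integrals $1/8$ and $-1/8$ over these two intervals. Let $\mathsf P_\theta=(1+\theta\chi)\mathsf P_0$.

On $[\frac14,\frac34]$, the distribution function of $\mathsf P_\theta$ is that of $\mathsf P_0$ plus $\theta/8$. Its quantile density is therefore

$$q_\theta(u)=q_\theta^\circ(u)+G'(u-\theta/8), \tag{5.6}$$

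where $q_\theta^\circ$ is the quantile density of the density $1+\theta\chi$. The function $q^\circ_\theta$ equals $1$ on $[0.3,0.7]$, which contains the support of the second term. It also tends to $1$ in every $C^j[0,1]$ as $\theta\to0$. Thus A.2 holds when $\theta_0$ and $\epsilon$ are small constants.

On $[0.3,0.7]$, integration by parts gives

$$A(\bar q_0-\bar q_1)(u)=G'(u)-\frac4{\theta_0}\int_0^1G\Big(u-\frac{\theta_0(2v-1)}8\Big)W'(v)\,dv.$$

The last term has $L^p$ norm at most $Ck\|G\|_p$, which is at most $\|G'\|_p/2$ when $A_1$ is large. Hence

$$\|\bar q_0-\bar q_1\|_p\ge ck^{-s'}. \tag{5.7}$$

For (ii), take $k=n+\lceil\log m\rceil\le3\log m$. Lemma 4.4 gives $\|\mathbb P_0-\mathbb P_1\|\le1$, and Le Cam's bound applies to (5.5) and (5.7). For (iii), take $k=n$. Under direct sampling, (5.3) is a polynomial of degree at most $n$, so $\mathbb P_0=\mathbb P_1$. ∎

### 5.3 Proof of Theorem 3.3

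Since $\Delta_k$ is nonincreasing and at most one, it suffices to consider large $k$.

**The upper bound.** Let $N=\lfloor k/2\rfloor$, $J=\lceil\log_2N\rceil$ and $D=2^J$. For $P\in\mathcal P$, let $\mathbf p$ be its vector of masses on the $D$ dyadic cells $B_y$. Let $P^D$ place these masses at the left endpoints, so that $d(P,P^D)\le1/D$.

The mean of a polynomial of degree at most $k$ in $\mathbf p$ is determined by $\Pi^{(k)}$. It therefore suffices to approximate each 1-Lipschitz $\Phi:\mathcal P\to[0,1]$ by such a polynomial, with uniform error at most $CJ/N$.

*Step 1: extension to a tree.* Let $\mathcal T$ be the set of dyadic intervals of levels $1,\dots,J$, and let $t(P)=(P(I))_{I\in\mathcal T}$. For $y<D$, the interval $[0,y/D)$ is the disjoint union of a family $\mathcal T_y\subset\mathcal T$ with at most $J$ members. Define a seminorm on $\mathbb R^{\mathcal T}$ by

$$|z|_*=\frac1D\sum_{y=1}^{D-1}\Big|\sum_{I\in\mathcal T_y}z_I\Big|.$$

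Then $|t(P)-t(P')|_*=d(P^D,P'^D)$. The function

$$H(z)=\min\Big\{1,\ \inf_P\big[\Phi(P^D)+|z-t(P)|_*\big]\Big\}$$

takes values in $[0,1]$, is 1-Lipschitz for $|\cdot|_*$, and satisfies $H(t(P))=\Phi(P^D)$.

Let $\mathcal G_\lambda$ denote convolution with independent centred normal coordinates of variance $J/(4\lambda^2)$. Each sum in $|z|_*$ has at most $J$ terms, so

$$\|H-\mathcal G_\lambda H\|_\infty\le J/(2\lambda). \tag{5.8}$$

*Step 2: approximation at one scale.* We claim that, for bounded real measurable $H_1$ and $1\le\lambda\le N$, the function $P\mapsto\mathcal G_\lambda H_1(t(P))$ is within $2\eta(\lambda)\|H_1\|_\infty$ of a polynomial of degree at most $2N$ in $\mathbf p$.

Let $\psi$ be the square root of the normal density defining $\mathcal G_\lambda$, and let $\hat\psi$ be its unitary Fourier transform. Under the probability density $|\hat\psi(\omega)|^2$, the coordinates $\omega_I$ are independent centred normal variables of variance $\lambda^2/J$. Each variable

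$$g_y=-\lambda^{-1}\sum_{I\supset B_y}\omega_I$$

is therefore standard normal. The Fourier transform of $\psi(\cdot-t(P))$ is $e^{\mathrm i\lambda\langle g,\mathbf p\rangle}\hat\psi(\omega)$.

Let $\psi_{\mathbf p}$ be the inverse transform of $\Theta_g(\mathbf p)\hat\psi(\omega)$. It is a polynomial of degree at most $N$ in $\mathbf p$, with coefficients in $L^2(\mathbb R^{\mathcal T})$. Plancherel's theorem and Lemma 4.5 give

$$\|\psi_{\mathbf p}\|_2\le1,\qquad \|\psi_{\mathbf p}-\psi(\cdot-t(P))\|_2\le\eta(\lambda).$$

By the Cauchy–Schwarz inequality, $|\psi_{\mathbf p}|^2$ is within $2\eta(\lambda)$ of $\psi^2(\cdot-t(P))$ in $L^1$. The polynomial $\int H_1|\psi_{\mathbf p}|^2$ proves the claim.

*Step 3: summation over scales.* Let $\lambda_r=N2^{-r}$ and $R=\lfloor\log_2N\rfloor$. Since $\mathcal G_{\lambda/2}=\mathcal G_\lambda\mathcal G_{\lambda/\sqrt3}$,

$$\mathcal G_NH=\sum_{r=0}^{R-1}\mathcal G_{\lambda_r}\big(H-\mathcal G_{\lambda_r/\sqrt3}H\big)+\mathcal G_{\lambda_R}H.$$

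The function to which $\mathcal G_{\lambda_r}$ is applied is bounded by $J/\lambda_r$. For $r<R$ this follows from (5.8), and for $r=R$ it follows from $\lambda_R<2\le J$. Applying Step 2 to each term gives a polynomial of degree at most $2N\le k$ whose distance from $\Phi$ is at most

$$\frac1D+\frac J{2N}+\frac{CJ}{N^2}\sum_{r=0}^R(\lambda_r+\log^3N)\le\frac{CJ}N.$$

**The lower bound.** Now let $J=\lfloor\log_8k\rfloor$, so that $J4^J\le k$, and let $a=1/(50\sqrt J)$. For $0\le j<J$, let $\mathcal I_j$ be the partition of $[0,1]$ into intervals of length $4^{-j}$. For each such interval $I$, let $r_I$ equal $1,-1,-1,1$ on its four quarters and $0$ elsewhere.

For $\theta_I\in[0,a]$, let $\mathsf P_\theta$ have the density

$$f_\theta=\prod_{j<J}\prod_{I\in\mathcal I_j}(1+\theta_Ir_I).$$

The partial products $f_{\theta,j}$ over the levels less than $j$ form a martingale under Lebesgue measure. For complex parameters with $|\theta_I|\le R$, integration level by level gives

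$$\int|f_\theta|^2\le(1+R^2)^J. \tag{5.9}$$

*Step 1: the two laws.* Label the distributions in Lemma 4.6 by $0$ and $1$. Put

$$d_j=\lceil500k4^{-j}/J\rceil\le1000k4^{-j}/J.$$

For $i\in\{0,1\}$, let $\Pi_i$ be the law of $\mathsf P_\theta$ when $\theta$ is generated as follows.

1. Draw $(\sigma_j)_{j<J}$ from distribution $i$ on $\{0,1\}^J$.
2. Independently across levels, draw $(\epsilon_I)_{I\in\mathcal I_j}$ from distribution $\sigma_j$ on $\{0,1\}^{4^j}$.
3. Independently across intervals, set $\theta_I=a\,l_I/d_j$, where $l_I$ is $\mathrm{Bin}(d_j,1/2)$ conditioned to have parity $\epsilon_I$.

*Step 2: the samples are nearly equal in law.* The moments of $l_I$ of order less than $d_j$ do not depend on the parity, since a $d_j$-th difference annihilates polynomials of lower degree.

Consider a monomial in $\theta$. Its mean given $\sigma$ can depend on $\sigma_j$ only if more than $4^j/10$ variables of level $j$ have exponent at least $d_j$. This requires degree greater than $50k/J$ at that level. Its unconditional mean can depend on $i$ only if this happens at more than $J/10$ levels. Hence all moments of total degree at most $5k$ agree.

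By (5.9), the $L^1$-valued polynomial $\zeta\mapsto f_{\zeta\theta}^{\otimes k}$ has norm at most $(1+e^2a^2)^{Jk/2}\le e^k$ on $|\zeta|=e$. Its coefficient of $\zeta^l$ is homogeneous of degree $l$ in $\theta$, and has norm at most $e^{k-l}$ by Cauchy's estimate. Therefore

$$\|\Pi_0^{(k)}-\Pi_1^{(k)}\|\le2\sum_{l>5k}e^{k-l}\le2e^{-4k}. \tag{5.10}$$

*Step 3: the supports are separated.* Let $\theta$ and $\theta'$ be any parameters generated with $i=0$ and $i=1$ respectively. The difference of the two distribution functions is

$$G=\sum_Ie_I\varphi_I,\qquad e_I=\mathsf P_\theta(I)\theta_I-\mathsf P_{\theta'}(I)\theta_I',\qquad \varphi_I(x)=|I|^{-1}\int_0^xr_I.$$

The function $\varphi_I$ is supported on $I$ and is affine on each quarter of $I$. Its means on the four quarters are $\frac18,\frac18,-\frac18,-\frac18$.

For a dyadic interval $A$, let $\beta_A$ be half the difference between the means of $G$ on the right and left halves of $A$. The square function of $G$ is $S(x)=(\sum_{A\ni x}\beta_A^2)^{1/2}$. If $A$ is either half of $I\in\mathcal I_j$, then

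$$\beta_I-2\beta_A=-e_I/8.$$

Indeed, the coarser terms of $G$ are affine on $I$ and cancel in this combination, while the finer terms have mean zero on each quarter of $I$. Writing $I_j$ for the interval of $\mathcal I_j$ containing $x$, we obtain

$$\sum_je_{I_j}^2\le320\,S(x)^2.$$

Expanding $f_{\theta,j}-f_{\theta',j}$ in martingale differences gives

$$|\mathsf P_\theta(I_j)-\mathsf P_{\theta'}(I_j)|\le\sum_{l<j}4^{l-j}|e_{I_l}|.$$

Since $a\le1$, it follows that $\mathsf P_\theta(I_j)|\theta_{I_j}-\theta'_{I_j}|\le\sum_{l\le j}4^{l-j}|e_{I_l}|$. Young's convolution inequality now yields

$$\Big(\sum_j\mathsf P_\theta(I_j)^2(\theta_{I_j}-\theta'_{I_j})^2\Big)^{1/2}\le24\,S(x). \tag{5.11}$$

Let $N(x)$ be the number of levels at which $\theta_{I_j}\ne\theta'_{I_j}$. The two uses of Lemma 4.6 give $\int N\ge J/100$. Since $N\le J$, we have $N\ge J/200$ on a set of measure at least $1/200$. By Kolmogorov's maximal inequality and (5.9),

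$$\mathrm{Leb}\{\min_jf_{\theta,j}<1/2\}\le4\big((1+a^2)^J-1\big)\le1/400.$$

Hence, on a set of measure at least $1/400$, at least $J/200$ levels satisfy

$$\mathsf P_\theta(I_j)|\theta_{I_j}-\theta'_{I_j}|\ge\frac{4^{-j}a}{2d_j}\ge\frac{aJ}{2000k}.$$

On that set, (5.11) gives $S\ge caJ^{3/2}/k\ge cJ/k$. By (B),

$$d(\mathsf P_\theta,\mathsf P_{\theta'})=\|G\|_1\ge cJ/k.$$

This holds for every pair of support points, so $\mathbb W(\Pi_0,\Pi_1)\ge cJ/k$. Lemma 4.3 and (5.10) give

$$\Delta_k\ge cJ/k-2(2e)^ke^{-4k}\ge c\log k/k$$

for large $k$. The assertion on direct sampling follows from Le Cam's bound with $k=n$. ∎

### 5.4 Proof of Theorem 3.2

**The upper bound.** Take $k$ and $D$ as in Section 2, and let $\Pi_D$ be the law of $P^D$. There are at most $2^{k+D}\le8^k$ indices $\alpha$. By exchangeability, the definition of $\hat\Pi$ and Proposition 4.1,

$$E\|\hat\Pi^{(k)}-\Pi_D^{(k)}\|\le2\sum_\alpha E|\hat\pi_\alpha-\pi_\alpha(\Pi)|+\frac1m\le C_b^km^{-1/16}.$$

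For small $\kappa$, Lemma 4.3 and Theorem 3.3 give

$$E\,\mathbb W(\hat\Pi,\Pi)\le\frac1D+\Delta_k+(2eC_b)^km^{-1/16}\le C\frac{\log\log m}{\log m}.$$

**The lower bound.** Let $k=\lceil16\rho(n+\log m)\rceil$, which is of order $\log m$. By Theorem 3.3, there are laws with $\Pi_0^{(k)}=\Pi_1^{(k)}$ and $\mathbb W(\Pi_0,\Pi_1)\ge c\log k/k$. The simulation in Proposition 4.2 has the same distribution under both. Thus $\|\mathbb P_0-\mathbb P_1\|\le4/m\le1$ for every $n$-design satisfying A.1, and Le Cam's bound completes the proof. ∎

### 5.5 Proof of Theorem 3.4

(i) Let the list be $w_1,\dots,w_r$, and use the family (5.6) with one fixed $G$. Every factor (5.3) is a polynomial of degree at most $nr$ divided by

$$\prod_{l\le r}\Big(1+\theta\int\chi\,d\mathsf P_0^{w_l}\Big)^n.$$

These functions lie in a space of dimension $nr+1$ that contains the constants. On any $nr+2$ points of $[-\theta_0,\theta_0]$, there is a nonzero signed measure annihilating this space. Its normalized positive and negative parts give the same law of the data. Their mean quantile densities differ on $[0.3,0.7]$, because distinct translates of the nonzero compactly supported function $G'$ are linearly independent.

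(ii) The function $\mathcal S(w)=\int(\int w\,dP)^{-1}d\Pi(P)$ is continuous on the open convex cone of positive continuous functions. By (1.1), it is a version of $E[1/w(Y)\mid w]$. It is therefore determined on an open subset of the cone. Since it is real analytic along every segment in the cone, it is determined on the whole cone.

For continuous $\phi$ and small $z$,

$$\mathcal S(1-z\phi)=\sum_{j\ge0}z^j\,E\Big(\int\phi\,dP\Big)^j.$$

This determines the law of the bounded variable $\int\phi\,dP$ for every $\phi$. The Cramér–Wold theorem then determines $\Pi$. ∎
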